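# MINIMAX RATES FOR EMPIRICAL BAYES ESTIMATION WITH UNEQUAL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

## —CASE OF NON-NORMAL LOCATION FAMILIES—

## Abstract

Let $\theta_1,\theta_2,\ldots$ be iid $G$, and let $\theta_j$ be observed $m(j)\le\bar m$ times with additive errors. The error density is known and has polynomial or exponential tails. Its characteristic function satisfies regularity conditions and decays like $|t|^{(\nu-1)/2}\exp\{-a|t|^\alpha\}$. We find the minimax regret $\Delta_n$ for squared-error estimation of $\theta_{n+1}$ from $m=m(n+1)$ observations when the past samples may be smaller than the present one.

For priors on $[-1,1]$, the cost of this mismatch has a phase transition at $\alpha=1$. If $\alpha<1$, the order of $\Delta_n$ does not depend on the sample sizes. If $\alpha=1$ and all $m(j)\le m$, then, under conditions met by the Student and logistic laws,
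$$\Delta_n\asymp \log n\Big/\sum_{j\le n}(\log n)^{-\nu(m-m(j))}.$$
If $\alpha>1$ and all $m(j)=k<m$, then $\Delta_n=n^{-1}\exp\{(c+o(1))\log n/\log\log n\}$ with an explicit $c>0$. In this last case, if the errors have polynomial tails and the support restriction is replaced by a bound on a sufficiently high moment of $G$, then $\Delta_n=n^{-(k/m)^{\alpha-1}+o(1)}$.

## 1. Introduction

An empirical Bayes procedure with non-identical components must learn the Bayes rule for one sample size from samples of other sizes. The problem was studied by O'Bryan [6] and by Susarla and O'Bryan [12]. For normal errors and bounded parameters, O'Bryan and Susarla [7] estimated the marginal density at the rate $n^{-1/\bar m}\log n$ and obtained regret bounds with exponents approaching $1/(3\bar m)$. They gave no lower bounds, and they closed by suggesting an extension to other location problems.

Later work on sharp rates for location problems has centered on the normal family. For identical components and bounded parameters, the minimax regret has order $n^{-1}(\log n/\log\log n)^2$ by Polyanskiy and Wu [9] and Chen and Wu [1]. Jiang [4] and Soloff, Guntuboyina and Sen [11] allow unequal variances. They average the regret over the observed components, which does not determine the regret in a component more precise than all the others. Pensky [8] treats non-normal location families with identical components.

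This paper determines how much a small past sample is worth in a wide range of non-normal location families. We know of no earlier minimax rates for this problem. These families have no one-dimensional sufficient statistic, so the device of [7], which expresses the Bayes rule through a univariate density and its derivative, is not available.

Let $\boldsymbol X_j=(\theta_j+\varepsilon_{j,l})_{l\le m(j)}$, where the $\theta_j$ are iid $G$ and, independently, the $\varepsilon_{j,l}$ are iid with known density $f$. Write $m=m(n+1)$, and let $n_k$ be the number of $j\le n$ with $m(j)=k$. Let $t_G$ be the Bayes rule for sample size $m$ and $R^m(G)$ its risk. The regret of $t_n=t_n(\boldsymbol X_1,\ldots,\boldsymbol X_n;\boldsymbol X_{n+1})$ is
$$D(t_n,G)=\mathrm E(t_n-\theta_{n+1})^2-R^m(G)=\mathrm E(t_n-t_G(\boldsymbol X_{n+1}))^2. \tag{1.1}$$

DEFINITION. The minimax regret over a class $\mathcal G$ of priors is $\Delta_n(\mathcal G)=\inf_{t_n}\sup_{G\in\mathcal G}D(t_n,G)$. The class of priors on $[-1,1]$ is denoted by $\mathcal G_\infty$, and the class with $\mathrm E|\theta|^p\le1$ by $\mathcal G_p$.

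Put $\langle x\rangle=(1+x^2)^{1/2}$, $\varphi(t)=\int e^{itx}f(x)dx$ and $q=|\varphi|^2$. We use the smoothness scale customary in deconvolution (Fan [3]).

**(F)** The function $q$ has no zeros. For some $a>0$, either $q(t)\asymp\langle t\rangle^{\nu-1}\exp\{-2a|t|^\alpha\}$ with $0\le\alpha\le1$ and $\nu$ real, or $\log q(t)\sim-2a|t|^\alpha$ as $|t|\to\infty$ with $\alpha>1$.

We assume (F) throughout, together with one of two tail conditions.

**(P)** $f(x)\asymp\langle x\rangle^{-s}$ for some $s>1$. On $|t|>1$, $\varphi$ is smooth and $|\varphi^{(r)}(t)|\le C_r|t|^{r(\alpha-1)^+}|\varphi(t)|$ for every $r$.

**(E)** $f(x)\asymp e^{-2\lambda|x|}$ and $|\varphi(t\pm i\lambda)|\asymp|\varphi(t)|$ for some $\lambda>0$.

*When $\alpha=1$ we also assume that $\nu>0$ and, in case* (E), *that $4a\lambda\le\pi\nu$.*

The explicit characteristic functions show that the following laws qualify.

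- Under (P): the symmetric stable laws of index $\alpha<2$; Student's law with $\nu$ degrees of freedom ($\alpha=1$); and the convolution of a normal with a Student law ($\alpha=2$).
- Under (E), with $\lambda=1/2$: the Laplace law ($\alpha=0$, $\nu=-3$); the logistic law ($\alpha=1$, $a=\pi$, $\nu=3$); and the hyperbolic secant law ($\alpha=1$, $a=\pi/2$, $\nu=1$).

The normal law itself satisfies neither tail condition.

When all past samples have size $k<m$, the results of Section 3 read as follows. The first four entries are exact up to constant factors.

| Errors | $\Delta_n(\mathcal G_\infty)$ |
|---|---|
| Laplace | $n^{-4/5}$ |
| Symmetric stable, $\alpha<1$ | $n^{-1}(\log n)^{1/\alpha}$ |
| Student, $\nu$ degrees of freedom | $n^{-1}(\log n)^{1+\nu(m-k)}$ |
| Logistic | $n^{-1}(\log n)^{1+3(m-k)}$ |
| Normal convolved with Student | $n^{-1}(2m/k-1)^{(1+o(1))\log n/\log\log n}$ |

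Section 4 shows that a sufficiently high moment bound, in place of bounded support, turns the last entry into $n^{-k/m+o(1)}$.

Section 2 supplies the method. The regret is reduced to a linear problem in which a sample of size $k$ is represented by the $k$th pointwise power of one kernel. Schur's product theorem then carries estimates for a single observation over to all sample sizes. Assouad's method was used for regret lower bounds in [9], and polynomial approximation for regret upper bounds in [1]. For Fourier methods with replicated measurements, see Meister and Neumann [5].

Except in Theorem 3.4, all sample sizes lie between $1$ and a fixed $\bar m$. The positive constants $c,C$ may depend on $f$, $\bar m$ and $p$, and $\asymp$ means equality up to such constants. All bounds are for large $n$ and are uniform in the sample sizes.

## 2. Comparison of sample sizes and estimation of the prior

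Let $P_k$ be the law of $k$ independent errors. For $\boldsymbol x\in\mathbb R^k$ and a finite complex measure $w$, put
$$L_{\boldsymbol x}(\theta)=\prod_{l\le k}\frac{f(x_l-\theta)}{f(x_l)},\qquad L_{\boldsymbol x}(w)=\int L_{\boldsymbol x}\,dw,\qquad \hat w(t)=\int e^{it\theta}dw(\theta).$$
We write $uw$ for the measure $u(\theta)dw(\theta)$. Then $L(G)$ is the marginal density of a sample with respect to $P_k$, and $t_G=L(\theta G)/L(G)$. With $K(\theta,\theta')=\int f(x-\theta)f(x-\theta')f(x)^{-1}dx$, define
$$\|w\|_k^2=\int|L(w)|^2dP_k=\iint K(\theta,\theta')^k\,dw(\theta)\,d\bar w(\theta'). \tag{2.1}$$
By Jensen's inequality, $\|w\|_k$ increases with $k$.

In case (P), let $J=\lceil s\rceil+1$, $\mathcal V=\{1\}$ and $\mathcal U=\{1,\theta,\ldots,\theta^J\}$. In case (E), let $J=0$ and $\mathcal V=\mathcal U=\{e^{\lambda\theta},e^{-\lambda\theta}\}$. Let $\mathcal V_k$ and $\mathcal U_k$ consist of the products of $k$ members of these sets.

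Let $q_k$ and $\tilde q_k$ be the $k$-fold convolution powers of $q$ and of $\tilde q=\langle t\rangle^{2J(\alpha-1)^+}q$. Put
$$S_k(w)=\int|\hat w|^2q_k\,dt,\qquad \tilde S_k(w)=\int|\hat w|^2\tilde q_k\,dt .$$
These two forms coincide when $\alpha\le1$.

LEMMA 2.1. *If $w$ has compact support, or if* (P) *holds and $|w|$ has a finite moment of order $kJ$, then*
$$cS_k(w)+c\sum_{v\in\mathcal V_k}S_k(vw)\le\|w\|_k^2\le C\sum_{u\in\mathcal U_k}\tilde S_k(uw). \tag{2.2}$$

PROOF. First let $k=1$ and let $w$ have finite support. We have $\|w\|_1^2=\int|f*w|^2/f$. Since $f$ is bounded, Plancherel's theorem gives $\|w\|_1^2\ge cS_1(w)$.

In case (E), $1/f\asymp e^{2\lambda x}+e^{-2\lambda x}$. The Fourier transform of $e^{\pm\lambda x}(f*w)$ is $\varphi(t\mp i\lambda)$ times that of $e^{\pm\lambda\theta}w$. This gives both sides of (2.2).

In case (P), take a smooth $\eta$ equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Write $f*w=f*g+h$, where $\hat g=\eta\hat w$ and $\hat h=(1-\eta)\varphi\hat w$. Since $f(x-y)\le C\langle y\rangle^sf(x)$, we have $|f*g|\le Cf\int\langle y\rangle^s|g|$. The Schwarz inequality yields
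$$\|w\|_1^2\le C\int\langle y\rangle^{2J}(|g|^2+|h|^2)\,dy.$$
By Plancherel's theorem and Leibniz's rule, this is at most $C\sum_{r\le J}\int|\hat w^{(r)}|^2\tilde q$.

Each inequality just proved says that $B-A$ is positive semidefinite for two positive semidefinite kernels $A,B$. By Schur's product theorem, so is
$$B^k-A^k=(B-A)\sum_{r<k}A^rB^{k-1-r}.$$
The form $S_1(vw)$ has kernel $v(\theta)v(\theta')\int e^{it(\theta-\theta')}q(t)dt$, and similarly for $\tilde S_1$. Taking $k$th powers therefore gives (2.2) for finitely supported $w$. The kernels are continuous, and in case (P) their $k$th powers are $O(\langle\theta\rangle^{kJ}\langle\theta'\rangle^{kJ})$. The general case follows by approximation. ∎

LEMMA 2.2. *If $\alpha<1$, then $q*q\le Cq$. If $\alpha>0$ and $a_k=ak^{-(\alpha-1)^+}$, then for each $\epsilon>0$,*
$$c_\epsilon e^{-2(a_k+\epsilon)|t|^\alpha}\le q_k(t)\le\tilde q_k(t)\le C_\epsilon e^{-2(a_k-\epsilon)|t|^\alpha}. \tag{2.3}$$

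PROOF. For the first assertion it suffices, by symmetry, to integrate $q(y)q(t-y)$ over $|y|\le|t-y|$. If $\alpha=0$, then $\nu<0$ because $f\in L_2$. Thus $q$ is integrable, and $q(t-y)\le Cq(t)$ on this region. If $0<\alpha<1$, then $|t|^\alpha\le|t-y|^\alpha+(2^\alpha-1)|y|^\alpha$ there. The integrand is then at most
$$Cq(t)\langle y\rangle^{2|\nu-1|}\exp\{-2a(2-2^\alpha)|y|^\alpha\}.$$

For (2.3), note that the minimum of $a\sum|t_l|^\alpha$ subject to $t_1+\cdots+t_k=t$ is $a_k|t|^\alpha$. Integration over a unit cube about a minimizer gives the lower bound. For the upper bound, apply this minimum to all but a small fraction of the exponent, and use the remaining fraction for integrability. ∎

In the rest of this section, $\mathcal G$ is either $\mathcal G_\infty$ or, in case (P), $\mathcal G_p$ with an integer $p>p_0=\bar mJ+1$. These classes are convex and contain the point masses $\delta_{\pm1}$. The tail conditions give
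$$c\le L_{\boldsymbol x}(G)\le C,\qquad |L_{\boldsymbol x}(\theta G)|\le C\qquad(G\in\mathcal G). \tag{2.4}$$
For $H,G\in\mathcal G$ and $w=H-G$, we have $t_H-t_G=(L(\theta w)-t_HL(w))/L(G)$. Hence
$$D(t_H,G)\le C(\|w\|_m^2+\|\theta w\|_m^2). \tag{2.5}$$
The next lemma provides bounds in the other direction.

LEMMA 2.3. *Let $w_1,\ldots,w_N$ be real measures, and let $\ell_1,\ldots,\ell_N$ be linear functionals on their span. Suppose that*

(i) *for some prior $G_0$, every $G_\sigma=G_0+\sum\sigma_dw_d$, $\sigma\in\{-1,1\}^N$, belongs to $\mathcal G$;*

(ii) *$\sum_{j\le n}\|w_d\|_{m(j)}^2\le C$ for each $d$;*

(iii) *$\sum_d|\ell_d(w)|^2\le C\|w\|_m^2$ on the span.*

*Then $\Delta_n(\mathcal G)\ge c\sum_d|\ell_d(w_d)|^2$. In particular, for $N=1$, conditions* (i) *and* (ii) *imply $\Delta_n(\mathcal G)\ge c\|w_1\|_m^2$.*

PROOF. Let $t_n$ have maximum regret $\Delta$ over $\mathcal G$. For $G\in\mathcal G$, put $G^\pm=(1-\eta)\delta_{\pm1}+\eta G$, and let $t_\pm$ be the corresponding Bayes rules. By (2.4), a small fixed $\eta>0$ ensures $|t_\pm\mp1|\le1/2$. Eliminating $L(\theta G)$ from the formulas for $t_+$ and $t_-$ gives
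$$L(G)=\frac{1-\eta}{\eta}\cdot\frac{L(\delta_1)(1-t_+)+L(\delta_{-1})(1+t_-)}{t_+-t_-}. \tag{2.6}$$
The right side is Lipschitz in $(t_+,t_-)\in[\frac12,\frac32]\times[-\frac32,-\frac12]$, uniformly in $\boldsymbol x$.

Past data from $G$ can be converted into past data from $G^\pm$: replace each sample, independently with probability $1-\eta$, by a simulated sample with $\theta=\pm1$. Apply $t_n$ to the two converted data sets, retract the results to the intervals above, and substitute in (2.6). By (1.1) and (2.4), this estimates $L(G)$ in $L_2(P_m)$ with mean-squared error at most $C\Delta$.

Subtract $L(G_0)$ and project on the span of the $L(w_d)$. We obtain an estimate $w^*$ with
$$\sum_d\mathrm E_\sigma|\ell_d(w^*)-\ell_d(G_\sigma-G_0)|^2\le C\,\mathrm E_\sigma\|w^*-(G_\sigma-G_0)\|_m^2\le C\Delta .$$
Changing the sign $\sigma_d$ moves the $d$th estimand by $2|\ell_d(w_d)|$. By (2.4) and (ii), the two laws of the past data have bounded Kullback–Leibler divergence, so their overlap is bounded below. The sum of the two mean-squared errors is therefore at least $c|\ell_d(w_d)|^2$. Average over $\sigma$. ∎

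For $\mathcal G_\infty$, condition (i) holds whenever the $w_d$ are carried by $[-1,1]$, have mass zero, and satisfy $\sum\|w_d\|_{\rm TV}\le1$. Indeed, one can then take $G_0\ge\sum|w_d|$.

Our upper bounds use minimum distance estimates. Let $\Gamma$ be a linear map from measures to a separable Hilbert space, and let $\gamma_n$ estimate $\Gamma G$. Fix a countable subset of $\mathcal G$ whose image is dense in $\Gamma\mathcal G$. Choose $G_n$ in it to minimize $\|\gamma_n-\Gamma G_n\|^2$ to within $1/n$. Then
$$\mathrm E\|\Gamma(G_n-G)\|^2\le4\,\mathrm E\|\gamma_n-\Gamma G\|^2+2/n. \tag{2.7}$$

LEMMA 2.4. *Let $\alpha>0$ and $n_k\ge1$. There is an estimate $G_n$ with values in $\mathcal G$ such that*
$$\sup_{G\in\mathcal G}\mathrm E\,S_k(G_n-G)\le C(\log n)^{1/\alpha}/n_k.$$

PROOF. Let
$$h_t(\boldsymbol x)=\frac{(2\pi)^{k-1}}{q_k(t)}\int e^{it\theta}\prod_{l\le k}f(x_l-\theta)\,d\theta,\qquad A(y)=\int f(x)f(x-y)dx.$$
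We have $\int e^{ity}A(y)^kdy=(2\pi)^{1-k}q_k(t)$. Thus $h_t$ is unbiased for $\hat G(t)$.

The modulus of $h_t$ depends only on the differences $y_l=x_l-x_1$, $2\le l\le k$, whose joint density is at most $(\sup f)^{k-1}$. Expanding the square and using the same identity gives $\int|h_t(0,\boldsymbol y)|^2d\boldsymbol y=(2\pi)^{k-1}/q_k(t)$. Hence $\mathrm E|h_t|^2\le C/q_k(t)$.

By (2.3), we may choose $T=(C\log n)^{1/\alpha}$ with $\int_{|t|>T}q_k\le1/n$. For $|t|\le T$, let $\gamma_n(t)$ be the average of $h_t$ over the past samples of size $k$. Put $\gamma_n(t)=0$ otherwise, and apply (2.7) in $L_2(q_k\,dt)$. ∎

## 3. Empirical Bayes estimation for priors on $[-1,1]$

In this section all measures are carried by $[-1,1]$, and $\Delta_n=\Delta_n(\mathcal G_\infty)$.

### The case $\alpha<1$

Fix $\alpha<\alpha'<1$. We use compactly supported functions of Gevrey class $1/\alpha'$. This class contains cutoff functions and is closed under multiplication by entire functions. Its members have Fourier transforms of order $O(\exp\{-c|t|^{\alpha'}\})$.

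LEMMA 3.1. *If $\alpha<1$, then $\|w\|_k^2\asymp S_1(w)$ and $\|\theta w\|_k^2\le CS_1(w)$.*

PROOF. Condition (F) gives
$$q(t)\le Cq(y)\langle t-y\rangle^{|\nu-1|}\exp\{2a|t-y|^\alpha\}. \tag{3.1}$$
Let $\chi$ be a Gevrey cutoff equal to $1$ on $[-1,1]$. For an entire $v$ we have $2\pi\,\widehat{vw}=\widehat{\chi v}*\hat w$. The Schwarz inequality and (3.1) yield
$$q(t)|\widehat{vw}(t)|^2\le C_v\int\langle t-y\rangle^{-2}q(y)|\hat w(y)|^2dy. \tag{3.2}$$
Thus $S_1(vw)\le C_vS_1(w)$. Since $q_k\le Cq$, the upper bounds follow from (2.2). Also $\|w\|_k^2\ge\|w\|_1^2\ge cS_1(w)$. ∎

THEOREM 3.1. *For every choice of sample sizes bounded by $\bar m$,*
$$\Delta_n\asymp n^{-1}(\log n)^{1/\alpha}\quad\text{if }0<\alpha<1,\qquad \Delta_n\asymp n^{-(1-\nu)/(2-\nu)}\quad\text{if }\alpha=0.$$
*These rates are attained using one observation from each past problem.*

PROOF. Let $0<\alpha<1$. The upper bound follows from (2.5), Lemma 3.1, and Lemma 2.4 applied to the first observations.

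For the lower bound, let $\chi$ be the convolution of a Gevrey probability density on $[-\frac12,\frac12]$ with the uniform density on that interval. Then $\hat\chi(2\pi d)=0$ for integers $d\ne0$. For $1\le d\le c(\log n)^{1/\alpha}$, put
$$dw_d=(nq(2\pi d))^{-1/2}\chi(\theta)\cos(2\pi d\theta)\,d\theta,\qquad \ell_d(w)=q(2\pi d)^{1/2}\hat w(2\pi d).$$
The $w_d$ have mass zero, and the sum of their total variations tends to zero if $c$ is small. By (3.1), $S_1(w_d)\le C/n$, which gives condition (ii) of Lemma 2.3. Summing (3.2) over $t=2\pi d$, with $v=1$, gives (iii). Since $\ell_d(w_d)=\frac12n^{-1/2}$, the lower bound follows.

Now let $\alpha=0$ and $\beta=(1-\nu)/2>1/2$. Then $S_1^{1/2}$ is equivalent to the norm of the Sobolev space $H^{-\beta}$. Probability measures form a bounded subset of the Besov space $B^0_{1,\infty}$. On a bounded interval, the $r$th entropy number of the embedding $B^0_{1,\infty}\to H^{-\beta}$ is $O(r^{-\beta})$ for $\beta>1/2$ (Edmunds and Triebel [2], Section 3.3). Thus $\mathcal G_\infty$ has an $\epsilon$-net for $S_1^{1/2}$ of log-cardinality $O(\epsilon^{-1/\beta})$.

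By (2.4) and Lemma 3.1, the Kullback–Leibler divergence between $f*G$ and $f*H$ is comparable to $S_1(G-H)$. Given an $\epsilon^2$-net of $M$ densities for this divergence, Yang and Barron [13] construct a data-dependent mixture of them with expected divergence at most $\epsilon^2+n^{-1}\log M$. Taking $\epsilon=n^{-\beta/(2\beta+1)}$, we obtain $G_n\in\mathcal G_\infty$ with $\mathrm E\,S_1(G_n-G)\le Cn^{-2\beta/(2\beta+1)}$. Now apply (2.5) and Lemma 3.1.

For the lower bound, let $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$. Choose a smooth real $\psi$ supported in $[-\frac12,\frac12]$ whose moments of orders $0,\ldots,\lfloor\beta\rfloor$ vanish, with $\int|\psi|=1$ and $\int\psi\operatorname{sinc}\ne0$. This is possible because sinc is not a polynomial. With $N=\lceil n^{1/(2\beta+1)}\rceil$ and $0\le d<N$, put
$$dw_d=\psi(N\theta-d)\,d\theta,\qquad \ell_d(w)=N^{1/2-\beta}\int\operatorname{sinc}(N\theta-d)\,dw.$$
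Condition (i) holds, and $S_1(w_d)\le CN^{-1-2\beta}\int|\hat\psi(t)|^2|t|^{-2\beta}dt\le C/n$ gives (ii). The functions $N^{1/2}\operatorname{sinc}(N\theta-d)$ are orthonormal with spectra in $[-\pi N,\pi N]$, so Bessel's inequality gives (iii). Finally, $\sum|\ell_d(w_d)|^2\asymp N^{-2\beta}$. ∎

### The case $\alpha=1$

Put $\kappa=\pi/(4a)$, $z=\tanh\kappa\theta$ and $W(\theta)=(\cosh\kappa\theta)^{-\nu}$. By the beta integral and Stirling's formula,
$$\int e^{it\theta}W(\theta)d\theta=\frac{2^{\nu-1}}{\kappa\Gamma(\nu)}\Big|\Gamma\Big(\frac\nu2+\frac{it}{2\kappa}\Big)\Big|^2\asymp q(t).$$
The Fourier transform of $W^k$ is therefore comparable to $q_k$. Moreover,
$$W(\theta-\theta')^k=W(\theta)^kW(\theta')^k(1-zz')^{-\nu k}.$$
Expanding the last factor, we obtain
$$S_k(w)\asymp\sum_{d\ge0}(d+1)^{\nu k-1}\Big|\int W^kz^d\,dw\Big|^2. \tag{3.3}$$
The powers of $z$ thus serve as a common basis for all sample sizes.

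The map $\theta\mapsto z$ takes the strip $|\operatorname{Im}\theta|<a$ conformally onto the unit disc. Let $\mathcal A$ be the algebra of functions that are analytic and of at most polynomial growth in the wider strip $|\operatorname{Im}\theta|<3a/2$. There $|W|\asymp\exp\{-\nu\kappa|\operatorname{Re}\theta|\}$. Hence $uW$ is a bounded member of $\mathcal A$ for each $u\in\mathcal U$. In case (E) this uses the assumption $4a\lambda\le\pi\nu$.

LEMMA 3.2. (a) *If $F=\sum_rF_rz^r$ belongs to $\mathcal A$, then $\sum_r(r+1)^{1-\delta}|F_r|^2<\infty$ for every $\delta>0$.*

(b) *For integers $0\le d\le M$ and $\tau>0$, there is a real measure on $[-\tau,\tau]$, of total variation at most $3^M\tau^{-d}$, whose $d$th moment is $1$ and whose other moments of orders $0,\ldots,M$ vanish.*

PROOF. The sum in (a), taken over $r\ge1$, is comparable to the area integral of $|dF/dz|^2(1-|z|^2)^\delta$ over the disc. This equals the area integral of $|dF/d\theta|^2(1-|z|^2)^\delta$ over the strip $|\operatorname{Im}\theta|<a$. The derivative has polynomial growth there by Cauchy's estimate, while $1-|z|^2\le|\cosh\kappa\theta|^{-2}$ decays exponentially. This proves (a).

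By Bernstein's inequality, a polynomial of degree at most $M$ that is bounded by $1$ on $[-\tau,\tau]$ is bounded by $(1+\sqrt2)^M$ on the circle of radius $\tau$. Its $d$th coefficient is therefore at most $3^M\tau^{-d}$ in modulus. The Hahn–Banach theorem gives (b). ∎

THEOREM 3.2. *Let $\alpha=1$, with $\nu>0$ and, in case* (E), *$4a\lambda\le\pi\nu$. If $m(j)\le m$ for all $j\le n$, then*
$$\Delta_n\asymp\frac{\log n}{\sum_{j\le n}(\log n)^{-\nu(m-m(j))}}. \tag{3.4}$$

PROOF. *Upper bound.* Choose $k$ to maximize $n_k(\log n)^{\nu k}$. By (2.2), (2.5) and (3.3), the regret of $t_H$ is at most a constant times
$$\sum_{u\in\mathcal U_m\cup\theta\mathcal U_m}\ \sum_{d\ge0}(d+1)^{\nu m-1}\Big|\int uW^mz^d\,dw\Big|^2,\qquad w=H-G. \tag{3.5}$$
Since $k\le m$, each $uW^m$ here can be written as $vW^kF$ with $v\in\mathcal V_k$ and $F\in\mathcal A$. Expand $F$ in powers of $z$. For every complex measure $w$, the Schwarz inequality, (3.3) and (2.2) give
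$$\Big|\int uW^mz^d\,dw\Big|^2\le C\sum_r\frac{|F_r|^2}{(d+r+1)^{\nu k-1}}\,S_k(vw)\le C(d+1)^{1-\nu k}\|w\|_k^2. \tag{3.6}$$
The last step uses Lemma 3.2(a) and the inequality $(d+r+1)^{1-\nu k}\le(d+1)^{1-\nu k}(r+1)^{(1-\nu k)^+}$.

By (3.6) and the Riesz representation theorem, there is $h\in L_2(P_k)$ with squared norm at most $C(d+1)^{1-\nu k}$ such that $\int hL(\delta_\theta)\,dP_k=uW^mz^d$ for $|\theta|\le1$. Average $h$ over the past samples of size $k$. This gives an unbiased estimate of $\int uW^mz^d\,dG$ whose variance, by (2.4), is at most $C(d+1)^{1-\nu k}/n_k$.

Take $N=\lceil C\log n\rceil$ with $C$ large. Since $|z|\le\tanh\kappa<1$ on $[-1,1]$, the terms of (3.5) with $d>N$ sum to $O(1/n)$. Apply (2.7) to the remaining terms. The resulting rule $t_{G_n}$ has regret at most
$$\frac C{n_k}\sum_{d\le N}(d+1)^{\nu(m-k)}+\frac Cn\le\frac{C(\log n)^{1+\nu(m-k)}}{n_k}.$$
By the choice of $k$, this is the upper bound in (3.4).

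*Lower bound.* Take $N=\lfloor c\log n\rfloor$ and $\tau=\min(\tanh\kappa,1/36)$. For $N\le d<2N$, let $\mu_d$ be the measure of Lemma 3.2(b) in the variable $z$, with $M=4N$, regarded as a measure in $\theta$. It has mass zero, and for $r>4N$,
$$\Big|\int z^rd\mu_d\Big|\le3^{4N}\tau^{r-d}\le(3\sqrt\tau)^r\le2^{-r}.$$
Each fixed $F\in\mathcal A$ has bounded coefficients. With $F_r=0$ for $r<0$, it follows that
$$\int Fz^r\,d\mu_d=F_{d-r}+O(2^{-\max(r,4N)}). \tag{3.7}$$
Apply this with $F=uW^k$, $u\in\mathcal U_k$. For $r\le d$ we have
$$(r+1)^{\nu k-1}\le(d+1)^{\nu k-1}(d-r+1)^{(1-\nu k)^+}.$$
Hence (2.2), (3.3) and Lemma 3.2(a) give $\|\mu_d\|_k^2\le CN^{\nu k-1}$ for every $k\le\bar m$.

Fix $v\in\mathcal V_m$ and put
$$\epsilon^{-2}=\sum_{j\le n}N^{\nu m(j)-1},\qquad w_d=\epsilon\mu_d,\qquad \ell_d(w)=N^{(\nu m-1)/2}\int vW^mz^d\,dw.$$
Condition (ii) of Lemma 2.3 holds by the bound just obtained, and (iii) follows from (2.2) and (3.3). If $c$ is small, then
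$$\sum_d\|w_d\|_{\rm TV}\le N(N/n)^{1/2}3^{4N}\tau^{-2N}\to0,$$
so (i) holds. Since $v(0)W(0)^m=1$, (3.7) gives $|\ell_d(w_d)|^2\sim\epsilon^2N^{\nu m-1}$. Thus $\Delta_n\ge c\epsilon^2N^{\nu m}$, which is the lower bound in (3.4). ∎

*Remark* 3.1. The denominator in (3.4) is an effective number of past problems: each missing observation discounts a problem by the factor $(\log n)^{-\nu}$. With Cauchy errors and $m=2$, for example, $n$ single observations are worth about $n/\log n$ pairs.

### The case $\alpha>1$

For a polynomial $P$ and $b>0$, let $\|P\|_{(b)}=\sup_{t\in\mathbb R}|P(t)|e^{-b|t|^\alpha}$. For $0<\rho<1$, define $\Lambda(\rho)>1$ by
$$\Lambda(\rho)=\cot\frac\phi2,\qquad \int_0^\phi(\sin y)^{\alpha-1}dy=\rho\int_0^{\pi/2}(\sin y)^{\alpha-1}dy,\qquad 0<\phi<\frac\pi2. \tag{3.8}$$
Note that $\Lambda(\rho)\to1$ as $\rho\to1$. The next lemma uses the classical potential theory of the weights $e^{-b|t|^\alpha}$; see Saff and Totik [10].

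LEMMA 3.3. *The following statements hold uniformly over polynomials $P$ of degree at most $N$, as $N\to\infty$.*

(a) *$\|P\|_{(\rho b)}\le\Lambda(\rho)^N\|P\|_{(b)}$, and some nonzero $P$ attains this bound up to a factor $e^{o(N)}$.*

(b) *The coefficient of $t^r$ in $P$ has modulus at most $C^NN^{-r/\alpha}\|P\|_{(b)}$.*

(c) *Fix $Y>0$, and let $P^*(t)$ be the maximum of $|P(t+y)|$ over complex $|y|\le Y$. Then*
$$e^{-o(N)}\|P\|_{(a_k)}^2\le\int|P|^2q_k\le\int(P^*)^2\tilde q_k\le e^{o(N)}\|P\|_{(a_k)}^2 .$$

PROOF. Let $g(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. Put
$$V(\zeta)=\int_0^1\alpha u^{\alpha-1}g(\zeta/u)\,du,\qquad \gamma=\int_0^{\pi/2}(\sin y)^{\alpha-1}dy.$$
Up to an additive constant, $V(\zeta)=\int\log|\zeta-y|\,d\pi(y)$, where $\pi$ is a mixture of arcsine laws, known as the Ullman distribution. The function $V$ is uniformly continuous on $\mathbb C$ and harmonic off $[-1,1]$.

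Integration by parts gives $V(x)=\gamma|x|^\alpha$ on $[-1,1]$. For $x=1/\sin\phi>1$,
$$V(x)=\log\cot\frac\phi2+x^\alpha\int_0^\phi(\sin y)^{\alpha-1}dy,\qquad V'(x)=\alpha x^{\alpha-1}\int_0^\phi(\sin y)^{\alpha-1}dy.$$
Consequently
$$\max_{x\in\mathbb R}\{V(x)-\rho\gamma|x|^\alpha\}=\log\Lambda(\rho), \tag{3.9}$$
and the maximum is attained outside $[-1,1]$.

Let $R=(\gamma N/b)^{1/\alpha}$. The maximum principle, applied to $\log|P(R\zeta)|-NV(\zeta)$ off $[-1,1]$, gives
$$|P(R\zeta)|\le e^{NV(\zeta)}\max_{-R\le t\le R}|P(t)|e^{-b|t|^\alpha}\qquad(\zeta\in\mathbb C). \tag{3.10}$$
With (3.9), this proves the inequality in (a). Cauchy's estimate on $|\zeta|=1$ proves (b).

For the attainment in (a), place the zeros of $P(R\zeta)$ at $N$ equally spaced quantiles of $\pi$. With a suitable leading coefficient, $N^{-1}\log|P(R\zeta)|\to V(\zeta)$ off $[-1,1]$. Upper semicontinuity of the logarithmic kernel and continuity of $V$ give $N^{-1}\log|P(Rx)|\le V(x)+o(1)$ uniformly on $[-1,1]$. Thus $\|P\|_{(b)}\le e^{o(N)}$ by (3.10). Evaluation at the maximizer in (3.9) gives $\|P\|_{(\rho b)}\ge e^{-o(N)}\Lambda(\rho)^N$.

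For (c), since $R\to\infty$ and $V$ is uniformly continuous, (3.9) and (3.10) imply, for each $\rho<1$,
$$P^*(t)\le e^{o(N)}\Lambda(\rho)^Ne^{\rho b|t|^\alpha}\|P\|_{(b)}. \tag{3.11}$$
Take $b=a_k$, integrate using (2.3), and let $\rho\to1$. This gives the last inequality in (c).

Next take any $b>a_k$ and put $B(t)=P(t)e^{-b|t|^\alpha}$. Cauchy's estimate and (3.11), with $\rho\to1$, show that $\sup|B'|\le e^{o(N)}\sup|B|$. So $|B|\ge\frac12\sup|B|$ on an interval of length $e^{-o(N)}$. Therefore
$$\int|P|^2q_k\ge c\int|B|^2\ge e^{-o(N)}\|P\|_{(b)}^2\ge e^{-o(N)}\Lambda(a_k/b)^{-2N}\|P\|_{(a_k)}^2 .$$
Letting $b\downarrow a_k$ completes the proof. ∎

Let $P_w$ be the Taylor polynomial of degree $N$ of $\hat w$ at zero. In any fixed horizontal strip,
$$|\hat w(t)-P_w(t)|\le C\|w\|_{\rm TV}|t|^{N+1}/(N+1)!.$$
For $u\in\mathcal U_k\cup\theta\mathcal U_k$, the transform $\widehat{uw}$ is a constant multiple of a derivative of $\hat w$ of fixed order, evaluated at a fixed imaginary shift. By (2.3), the norm of $(|t|+C)^{N+1}$ in $L_2(\tilde q_k\,dt)$ is at most $C^NN^{N/\alpha}$. Put $\xi_N=C^NN^{-N(1-1/\alpha)}$. Cauchy's estimate, (2.2) and Lemma 3.3(c) now give, for each $k\le\bar m$,
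$$\|w\|_k+\|\theta w\|_k\le e^{o(N)}\|P_w\|_{(a_k)}+\xi_N\|w\|_{\rm TV}, \tag{3.12}$$
$$\|P_w\|_{(a_k)}\le e^{o(N)}\big(S_k(w)^{1/2}+\xi_N\|w\|_{\rm TV}\big). \tag{3.13}$$

THEOREM 3.3. *Let $\alpha>1$ and $m(j)=k<m$ for all $j\le n$. With $\Lambda=\Lambda((k/m)^{\alpha-1})$ defined by* (3.8),
$$\Delta_n=\frac1n\exp\Big\{\Big(\frac{\alpha\log\Lambda}{\alpha-1}+o(1)\Big)\frac{\log n}{\log\log n}\Big\}.$$
*For $\alpha=2$, $\Lambda^2=2m/k-1$.*

PROOF. Put $N_0=\dfrac{\alpha\log n}{2(\alpha-1)\log\log n}$ and fix $0<\epsilon<1$. Note that $a_m/a_k=(k/m)^{\alpha-1}$.

For the upper bound take $N=\lceil(1+\epsilon)N_0\rceil$, so that $\xi_N^2\le1/n$. Let $w=G_n-G$, with $G_n$ from Lemma 2.4. Apply in turn (2.5), (3.12) at size $m$, Lemma 3.3(a), and (3.13) at size $k$. This gives
$$\Delta_n\le e^{o(N)}\Lambda^{2N}\Big(\sup_G\mathrm E\,S_k(w)+\frac1n\Big)\le e^{o(N)}\Lambda^{2N}/n .$$

For the lower bound take $N=\lfloor(1-\epsilon)N_0\rfloor$. Normalize the extremal polynomial of Lemma 3.3(a) and remove its constant term. We obtain $P=\sum_{r=1}^Np_rt^r$ with $\|P\|_{(a_k)}\le2$ and $\|P\|_{(a_m)}\ge e^{-o(N)}\Lambda^N$.

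By Lemma 3.2(b), with $\tau=1$ and $M=2N$, there is a complex measure $\mu$ whose $r$th moment is $i^{-r}r!\,p_r$ for $1\le r\le N$ and zero for the other $r\le2N$. By Lemma 3.3(b), it can be chosen with
$$\|\mu\|_{\rm TV}\le C^NN^{N(1-1/\alpha)}=n^{(1-\epsilon)/2+o(1)}.$$
The Taylor polynomial of $\hat\mu$ of degree $2N$ is $P$, and $\xi_{2N}\|\mu\|_{\rm TV}\to0$. Using (3.12) and (3.13) with $2N$ in place of $N$, and then (2.2), we get
$$\|\mu\|_k\le e^{o(N)},\qquad \|\mu\|_m\ge e^{-o(N)}\Lambda^N.$$
Either the real or the imaginary part of $\mu$ satisfies the same bounds. Divide that part by $\sqrt n\max(1,\|\mu\|_k)$ to obtain $w_1$. Lemma 2.3 then gives $\Delta_n\ge e^{-o(N)}\Lambda^{2N}/n$.

Let $\epsilon\to0$ in both bounds. For $\alpha=2$, (3.8) reads $1-\cos\phi=k/m$, which gives the last assertion. ∎

### A growing present sample

For $0<\alpha\le1$ we can also say how fast the present sample may grow before a power of $n$ is lost.

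THEOREM 3.4. *Let $0<\alpha\le1$, with the standing restrictions if $\alpha=1$. Let $m(j)=1$ for $j\le n$, and let $m$ depend on $n$ with $m\le n^{o(1)}$. Then $\Delta_n\le n^{-1+o(1)}$ if and only if $m=o(\log n)$.*

PROOF. Here constants do not depend on $m$. The proofs of (2.2) and (2.5) give factors $C^m$ at size $m$. We claim that, for a difference $w$ of two priors and each $\epsilon>0$,
$$\|w\|_m^2+\|\theta w\|_m^2\le C_\epsilon^m\,n^\epsilon(\|w\|_1^2+1/n). \tag{3.14}$$
If $\alpha<1$, Lemma 3.1 at size one and Schur's theorem give $\|w\|_m^2\le C^mS_m(w)$. Since $q_m\le C^mq$, the claim follows.

If $\alpha=1$, the left side of (3.14) is at most $C^m$ times (3.5), with $(d+1)^{\nu m-1}$ replaced by the $d$th Taylor coefficient of $(1-x)^{-\nu m}$. That coefficient is at most $(1-x)^{-\nu m}x^{-d}$ for every $0<x<1$. In (3.6) with $k=1$, we have $|F|\le C^m(1+|\theta|)^{J+1}$ on the wider strip. The proof of Lemma 3.2(a) therefore shows that each squared integral in (3.5) is at most
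$$C^m\min\{(d+1)\|w\|_1^2,\ (\tanh\kappa)^{2d}\}.$$
Split the sum at $d=C\log n$ and take $x$ close to $1$ to obtain (3.14).

The estimates constructed in Theorems 3.1 and 3.2 for $m=1$ satisfy $\mathrm E\|G_n-G\|_1^2\le n^{-1+o(1)}$. Together with (3.14), this proves sufficiency.

Conversely, suppose $m\ge c_0\log n$ along a subsequence. Put $\epsilon=n^{-1/2}$ and $h^2=c_1m^{-1}\log n$, where $c_1\le c_0$ is small. Compare the priors $\delta_0$ and $(1-\epsilon)\delta_0+\epsilon\delta_h$. By (2.2), $\|\delta_h-\delta_0\|_1^2\asymp h^2$, so the two laws of the past data have bounded divergence.

Let $Z=L(\delta_h)$ at size $m$. The likelihood ratio of one observation is bounded and has variance of order $h^2$. Hence $\int Z^2dP_m\ge n^{cc_1}$ and $\int Z^3dP_m\le n^{Cc_1}$. The two Bayes rules are $0$ and $h\epsilon Z/(1-\epsilon+\epsilon Z)$, and both marginal densities with respect to $P_m$ exceed $1/2$. The two-point bound gives
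$$\Delta_n\ge ch^2\epsilon^2\int_{\epsilon Z\le1}Z^2dP_m\ge\frac{ch^2}n\int(Z^2-\epsilon Z^3)\,dP_m\ge n^{-1+c'}$$
for some $c'>0$, since $h^2\ge n^{-o(1)}$. ∎

## 4. Empirical Bayes estimation for priors with $\mathrm E|\theta|^p\le1$

Theorem 3.3 exploits the fact that $\hat G$ is entire. Under a moment condition this is no longer so, and small past samples cost a power of $n$ when $\alpha>1$. Recall that $p_0=\bar mJ+1$, and put $\rho_k=(k/m)^{(\alpha-1)^+}=a_m/a_k$. The minima below are over those $k$ with $n_k\ge1$.

THEOREM 4.1. *Assume* (P), *$\alpha>0$, and $m(j)\le m$ for all $j\le n$. For each integer $p>p_0$,*
$$n^{-o(1)}\min_kn_k^{-\rho_k}\le\Delta_n(\mathcal G_p)\le n^{o(1)}\min_kn_k^{-\min(\rho_k,\,1-p_0/p)}. \tag{4.1}$$
*In particular, if $\alpha>1$, all $m(j)<m$, and $p\ge p_0/(1-\rho_{m-1})$, then*
$$\Delta_n(\mathcal G_p)=n^{o(1)}\min_kn_k^{-(k/m)^{\alpha-1}}.$$

PROOF. Take $T=(C\log n)^{1/\alpha}$ with $C$ so large that $\int_{|t|>T}\tilde q_m\le1/n$ and $2a_kT^\alpha\ge\log n$ for all $k\le\bar m$. By (2.3), uniformly for $|t|\le T$ and $|y|\le3$,
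$$q_k(t+y)=n^{o(1)}e^{-2a_k|t|^\alpha},\qquad \tilde q_k(t+y)=n^{o(1)}e^{-2a_k|t|^\alpha}. \tag{4.2}$$

For the upper bound, fix $k$ and put $\rho=\min(\rho_k,1-p_0/p)$. Let $w=G_n-G$, with $G_n$ from Lemma 2.4. By (2.5) and (2.2), the regret of $t_{G_n}$, given the past, is at most
$$C\sum_{r\le p_0}\int|\hat w^{(r)}|^2\tilde q_m\,dt.$$
All derivatives of $\hat w$ up to order $p$ are bounded by $2$, so the region $|t|>T$ contributes $O(1/n)$. On a unit interval $I$, the interpolation inequality for Sobolev norms gives
$$\int_I|\hat w^{(r)}|^2\le C\Big(\int_I|\hat w|^2\Big)^{1-r/p}\le C\Big(\int_I|\hat w|^2\Big)^\rho\qquad(r\le p_0).$$
If $I$ meets $[-T,T]$, then $\sup_I\tilde q_m\le n^{o(1)}(\inf_Iq_k)^\rho$ by (4.2). Thus $I$ contributes at most $n^{o(1)}S_k(w)^\rho$. Sum over $O(T)$ intervals and apply Jensen's inequality and Lemma 2.4. The regret is at most $n^{o(1)}n_k^{-\rho}$.

For the lower bound, define $t\in[0,T]$ by $2t^\alpha=\max_ka_k^{-1}\log n_k$. Let $\chi$ be a probability density in the Schwartz class whose Fourier transform vanishes outside $[-1,1]$. The measure $d\mu=\chi(\theta)\cos((t+2)\theta)\,d\theta$ has mass zero. By (2.2) and (4.2), $\|\mu\|_k^2=n^{o(1)}e^{-2a_kt^\alpha}$ for each $k$. Hence
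$$Q=1+\sum_{j\le n}\|\mu\|_{m(j)}^2\le n^{o(1)},\qquad \|\mu\|_m^2=n^{o(1)}\min_kn_k^{-\rho_k}.$$
Fix $0<\eta\le1$ with $2\eta\int|\theta|^p\chi\,d\theta\le1$. Lemma 2.3, with $G_0=(1-\eta)\delta_0+\eta\chi\,d\theta$ and $w_1=\eta Q^{-1/2}\mu$, completes the proof. ∎

## 5. Concluding remarks

The three regimes have a common explanation. By Lemma 2.1, a sample of size $k$ carries information of about $q_k(t)$ on the frequency $t$ of the prior. When $\alpha<1$, this convolution is dominated by terms in which one observation carries almost the whole frequency, so further observations change only constants. When $\alpha>1$, it is dominated by an equal division of the frequency, and the gain from further observations is exponential in $|t|^\alpha$. At $\alpha=1$, all divisions into parts of one sign contribute, and each further observation yields the factor $|t|^\nu$.

Theorem 4.1 also bears on the exponent $1/\bar m$ of [7]. Suppose the errors are normal plus an independent Student term of any fixed scale, the past samples have size one, and the present sample has size $\bar m\ge2$. Then, under a sufficiently high moment bound, $1/\bar m$ is exactly the minimax exponent of the regret.

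Two restrictions should be kept in mind. The proofs use the bounded likelihood ratios in (2.4), so they do not cover purely normal errors. Also, when $\alpha\ge1$ we have not determined the rate for past samples larger than the present one. Discarding the excess observations gives upper bounds in that case, but these need not be sharp.
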